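\documentclass[12pt]{article}

\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage[hidelinks]{hyperref}

\numberwithin{equation}{section}
\allowdisplaybreaks

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\bL}{\mathbb{L}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\pa}{\partial}
\DeclareMathOperator{\Tr}{Tr}

\title{\bf A short proof of the It\^o and It\^o-Wentzell formulas
for conditional laws of semimartingales with summable jumps}
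\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Talbi and Touzi \cite{TT} obtained It\^o and It\^o-Wentzell formulas along the
conditional laws of a square integrable c\`adl\`ag semimartingale with summable
jumps. We give a shorter proof, under the adaptedness conditions implicit in their
statements. We write each increment as an averaged first derivative times the
increment of the semimartingale, and expand this derivative only against the
continuous part. The jump terms then follow from dominated convergence. For
It\^o's formula, this removes a continuity assumption in the $1$-Wasserstein
distance. The It\^o-Wentzell formula is proved for regular versions of fields that
are measurable with respect to the conditioning, and we correct its statement at
the common jumps of the field and the semimartingale.
\end{abstract}

\textbf{MSC2020.} 60H05, 60G57, 49N80.

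\medskip
\textbf{Keywords.} It\^o formula, It\^o-Wentzell formula, conditional laws,
common noise, jumps.

\section{Introduction}

This note revisits the chain rules of Talbi and Touzi \cite{TT} for $u(m_t)$ and
$U_t(m_t)$. Here $m_t$ is the conditional law at time $t$ of a c\`adl\`ag
semimartingale $X$ with summable jumps, $u$ is a smooth map on the Wasserstein
space, and $U$ is a random field. Both $X$ and $m$ may jump. Our purpose is to
show that the jumps cost almost nothing once the expansion is carried out in the
right order.

Such chain rules are a basic tool in mean field games and control, and three
methods are available. Projection on empirical measures is used by Chassagneux,
Crisan and Delarue \cite{CCD} and by Carmona and Delarue \cite{CD}. Approximation
by cylindrical functions gives the formula with jumps in Guo, Pham and Wei
\cite{GPW}, and a conditional version in Guo and Zhang \cite{GZ}. Time
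discretization, used by Buckdahn, Li, Peng and Rainer \cite{BLPR}, is combined
with the linear functional derivative by Talbi, Touzi and Zhang \cite{TTZ} for
deterministic flows with jumps, and by Fadle and Touzi \cite{FT} for continuous
conditional flows. For random fields, the three methods are followed respectively
by dos Reis and Platonov \cite{dRP}, by Liu and Zhang \cite{LZ}, and in
\cite{FT,TT}.

The closest work is \cite{TT}, where each increment along a partition is expanded
to second order. Because of the jumps, the remainders have a nonzero limit. This
limit is found by separating large and small jumps, with moduli of continuity for
which $\cW_1$-continuity is assumed. It is then integrated twice to recover the
jumps of $u(m_t)$, and the analysis is repeated for random fields.

We avoid all these steps. Write $X=X^c+X^d$, where $X^d$ is the sum of the jumps.
The definition of the linear derivative gives the exact identity
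\[
u(m_b)-u(m_a)=\E^0\big[\Gamma\cdot(X^d_b-X^d_a)\big]
             +\E^0\big[\Gamma\cdot(X^c_b-X^c_a)\big],
\]
where $\E^0$ is the conditional expectation and $\Gamma$ is an average of
$\pa_x\delta_m u$. \emph{We do not expand the first term.} Summed over the
partition, it is a dominated series indexed by the jumps of $X$, and its limit is
the whole jump part of the formula. We expand $\Gamma$ only in the second term.
Every quadratic expression then contains an increment of the continuous process
$X^c$, so the countably many jump times do not contribute to its limit. This order
of operations is our contribution. The ingredients are known: the telescoping
argument comes from \cite{TTZ,FT}, the average $\Gamma$ appears in
\cite[(3.3)]{TT}, and quadratic sums are treated as in F\"ollmer \cite{Fo}.

Theorem \ref{thm:ito} is \cite[Theorem 2.2]{TT} without the $\cW_1$-continuity
assumption, and with the adaptedness needed to define its integrals made
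explicit. Theorem \ref{thm:iw} is \cite[Theorem 3.5]{TT} with two qualifications.
First, the formula printed there has a superfluous term when $X$ and the field
jump together; we prove the corrected formula and give a counterexample to the
printed one in Remark \ref{rem:correction}. Second, we list as hypotheses two
properties on which the proof in \cite{TT} relies: the field is measurable with
respect to the conditioning, and it has a regular version. Appendix
\ref{app:hyp} compares the hypotheses in detail.

Section \ref{sec:ito} proves It\^o's formula. Section \ref{sec:iw} obtains the
It\^o-Wentzell formula by adding two terms to the same computation. The three
elementary lemmas that we use are proved in Appendix \ref{app}.

\medskip
\noindent\textbf{Notations.}
We work on $(\Omega,\cF,\F=(\cF_t)_{t\le T},\mathbb P)$ under the usual
conditions. The space $\cP_2=\cP_2(\R^d)$ carries the distance $\cW_2$, and
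$\|\mu\|_2:=\cW_2(\mu,\delta_0)$. As in \cite{TT}, $\{f\}_x^y:=f(y)-f(x)$ and
$P:Q:=\Tr(PQ^\top)$. For a process $Y$, we set $Y_{a,b}:=Y_b-Y_a$ and write
$|Y|_T$ for its total variation. Brackets start from $0$.

Given $t\le T$, limits are taken along a sequence of deterministic partitions
$\pi$ of $(0,t]$ with mesh $|\pi|\to0$. The sum $\sum_\pi$ runs over the cells
$(a,b]$ of $\pi$, and $Q_\pi(Y):=\sum_\pi|Y_{a,b}|^2$. The cell containing $s$ is
$(a_s,b_s]$. Since $a_s<s\le b_s$, every c\`adl\`ag path satisfies
\begin{equation}\label{cell}
Y_{a_s}\longrightarrow Y_{s-}\quad\text{and}\quad Y_{b_s}\longrightarrow Y_s .
\end{equation}
We use the basic properties of stochastic integrals (isometry, dominated
convergence, brackets) and the following limits in probability, valid for
semimartingales $Y,Z$ and adapted c\`adl\`ag $G$ \cite[Chapter II]{Pr}:
\begin{equation}\label{riemann}
\sum_\pi G_aY_{a,b}\longrightarrow\int_0^tG_{s-}\,dY_s,\qquad
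\sum_\pi Y_{a,b}Z_{a,b}\longrightarrow[Y,Z]_t .
\end{equation}

\section{It\^o's formula}\label{sec:ito}

\begin{definition}
A linear functional derivative of $u:\cP_2\to\R$ is a measurable map
$\delta_mu:\cP_2\times\R^d\to\R$, of quadratic growth in $x$ locally uniformly in
the measure, such that for all $\mu_0,\mu_1\in\cP_2$,
\[
\{u\}_{\mu_0}^{\mu_1}=\int_0^1\!\!\int\delta_mu(\mu_\lambda,x)\,
(\mu_1-\mu_0)(dx)\,d\lambda,\qquad\mu_\lambda:=(1-\lambda)\mu_0+\lambda\mu_1 .
\]
Applying this to $\delta_mu(\cdot,x)$ defines $\delta^2_{mm}u(\mu,x,\hat x)$. We
write $u\in C^2(\cP_2)$ if
\[
Du:=\pa_x\delta_mu,\qquad\pa_xDu=\pa^2_{xx}\delta_mu,\qquad
D^2u:=\big(\pa_{x_i}\pa_{\hat x_j}\delta^2_{mm}u\big)_{i,j}
\]
exist and are continuous, and if the last two are bounded when $\mu$ ranges over
any compact set. We write $u\in C^2_b(\cP_2)$ if, moreover, all three are bounded.
\end{definition}

Let $X$ be an $\R^d$-valued c\`adl\`ag semimartingale with summable jumps. We
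decompose it as
\[
X=X^c+X^d,\qquad X^d_t:=\sum_{0<s\le t}\Delta X_s,\qquad X^c=X_0+V+M,
\]
where $V$ is continuous with finite variation and $M$ is a continuous local
martingale, both null at $0$. The integrability condition is
\begin{equation}\label{integrability}
\E\Big[|X_0|^2+|V|_T^2+\Tr[M]_T+\Big(\sum_{0<s\le T}|\Delta X_s|\Big)^2\Big]<\infty .
\end{equation}
Fix a $\sigma$-field $\cF^0\subset\cF$, which we may take to contain the null
sets, and set $\E^0:=\E[\,\cdot\,|\cF^0]$. Let $m_s$ be the time marginals of a
regular conditional law of the path $X$ given $\cF^0$. Since
$\sup_s|X_s|\in\bL^2$, dominated convergence shows that, a.s., $m$ is c\`adl\`ag
in $\cP_2$ and $m_{s-}$ is the conditional law of $X_{s-}$ for every $s$. We set
\[
\theta_s:=(m_s,X_s),\qquad J:=\{s\in(0,T]:m_s\ne m_{s-}\}.
\]
Finally, $\hat X$ is a process such that $X$ and $\hat X$ are independent and
identically distributed given $\cF^0$. Thus $\E^0$ integrates over both copies;
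this is written $\E^0\hat\E^0$ in \cite{TT}. The formula involves a stochastic
integral of a function of $m$, and the bracket $[X,\hat X]$. To give them a
meaning, we suppose throughout that
\begin{equation}\label{standing}
m\text{ is $\F$-adapted, and $\hat X$ is also an $\F$-semimartingale.}
\end{equation}
No other relation between $\cF^0$ and $\F$ is needed.

\begin{theorem}\label{thm:ito}
Assume \eqref{integrability} and \eqref{standing}, and let $u\in C^2_b(\cP_2)$.
Then, a.s., for all $t\in[0,T]$,
\begin{align*}
\{u\}_{m_0}^{m_t}={}&\sum_{0<s\le t}\{u\}_{m_{s-}}^{m_s}
+\E^0\Big[\sum_{s\in(0,t]\setminus J}\{\delta_mu(m_s,\cdot)\}_{X_{s-}}^{X_s}
+\int_0^tDu(\theta_{s-})\cdot dX^c_s\Big]\\
&+\frac12\,\E^0\Big[\int_0^t\pa_xDu(\theta_s):d[X]^c_s
+\int_0^tD^2u(\theta_s,\hat X_s):d[X,\hat X]^c_s\Big],
\end{align*}
and both series converge absolutely.
\end{theorem}

The proof uses two lemmas. The first one is the fundamental theorem of calculus,
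applied once to $u$ and once to $Du$.

\begin{lemma}\label{lem:calculus}
Let $u\in C^2(\cP_2)$, let $\xi_0,\xi_1$ have laws $\mu_0,\mu_1\in\cP_2$, and set
$\eta:=\xi_1-\xi_0$ and $\xi_r:=\xi_0+r\eta$. Hats denote an independent copy, and
$\hat\E$ the expectation over this copy. Define
\begin{gather*}
\Gamma:=\int_{[0,1]^2}Du(\mu_\lambda,\xi_r)\,d\lambda\,dr,\qquad
H:=\int_0^1(1-r)\,\pa_xDu(\mu_0,\xi_r)\,dr,\\
\hat H:=\int_{[0,1]^3}(1-\lambda)\,D^2u(\mu_\lambda,\xi_r,\hat\xi_q)\,d\lambda\,dr\,dq .
\end{gather*}
Then:

\smallskip
\noindent{\rm(i)}
$\Gamma\cdot\eta=\int_0^1\{\delta_mu(\mu_\lambda,\cdot)\}_{\xi_0}^{\xi_1}\,d\lambda$,
and $\E[\Gamma\cdot\eta]=\{u\}_{\mu_0}^{\mu_1}$;

\smallskip
\noindent{\rm(ii)} $\Gamma=Du(\mu_0,\xi_0)+H\eta+\hat\E[\hat H\hat\eta]$.
\end{lemma}

\begin{lemma}\label{lem:bracket}
Let $Y$ and $Z$ be real semimartingales.

\smallskip
\noindent{\rm(i)} Suppose that $Y=Y_0+B+L$, where $B$ has finite variation, $L$ is
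a local martingale, and $c:=\E\big[|B|_T^2+[L]_T\big]<\infty$. Then
$\E[Q_\pi(Y)]\le2c$, and the sequence $Q_\pi(Y)$ is uniformly integrable.

\smallskip
\noindent{\rm(ii)} Suppose that $Z$ is continuous and $Y$ has summable jumps. Let
$h$ be a measurable random function on $\{0\le a\le b\le t\}$, not necessarily
adapted. If, a.s., $h$ is bounded and is continuous at $(s,s)$ for all but
countably many $s$, then
\[
\sum_\pi h(a,b)\,Z_{a,b}Y_{a,b}\longrightarrow\int_0^th(s,s)\,d[Z,Y]_s
\quad\text{in probability.}
\]
\end{lemma}

\begin{proof}[\bf Proof of Theorem \ref{thm:ito}]
Fix $t$, and let $\kappa$ bound the three derivatives of $u$. Apply Lemma
\ref{lem:calculus} to $(\xi_0,\xi_1)=(X_a,X_b)$ under the conditional law of
$(X,\hat X)$, and call the resulting averages $\Gamma(a,b)$, $H(a,b)$ and
$\hat H(a,b)$. By (i),
\[
\{u\}_{m_a}^{m_b}=\E^0\big[\Gamma(a,b)\cdot X^d_{a,b}+\Gamma(a,b)\cdot X^c_{a,b}\big].
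\]
We insert (ii) in the second product only, and sum over $\pi$. This gives
\begin{equation}\label{decomposition}
\{u\}_{m_0}^{m_t}=\E^0\big[I^1_\pi+I^2_\pi+I^3_\pi\big],
\end{equation}
where
\begin{gather*}
I^1_\pi:=\sum_{0<s\le t}\Gamma(a_s,b_s)\cdot\Delta X_s,\qquad
I^2_\pi:=\sum_\pi Du(\theta_a)\cdot X^c_{a,b},\\
I^3_\pi:=\sum_\pi X^c_{a,b}\cdot\big(H(a,b)X_{a,b}+\hat H(a,b)\hat X_{a,b}\big).
\end{gather*}
As $\E^0$ is continuous on $\bL^1$, it suffices to find the limits of these three
sums in $\bL^1$.

\medskip
\noindent{\bf1.} Let $\Gamma_s$ be the average of Lemma \ref{lem:calculus} for the
pair $(X_{s-},X_s)$, whose conditional laws are $m_{s-}$ and $m_s$. By
\eqref{cell} and the continuity of $Du$, we have $\Gamma(a_s,b_s)\to\Gamma_s$ for
every $s$. The terms of $I^1_\pi$ are dominated by $\kappa|\Delta X_s|$, so that
\[
I^1_\pi\longrightarrow\sum_{0<s\le t}\Gamma_s\cdot\Delta X_s\quad\text{in }\bL^1 .
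\]
We now use the two identities of Lemma \ref{lem:calculus} (i). If $s\notin J$, the
segment from $m_{s-}$ to $m_s$ is a single point, and the first identity reads
$\Gamma_s\cdot\Delta X_s=\{\delta_mu(m_s,\cdot)\}_{X_{s-}}^{X_s}$. Under the
conditional law, $J$ is a fixed countable set, so Fubini's theorem and the second
identity give
\[
\E^0\Big[\sum_{s\in J,\,s\le t}\Gamma_s\cdot\Delta X_s\Big]
=\sum_{s\in J,\,s\le t}\{u\}_{m_{s-}}^{m_s}.
\]
These are the two series of the theorem. The same domination shows that they
converge absolutely.

\medskip
\noindent{\bf2.} The process $Du(\theta)$ is adapted, c\`adl\`ag and bounded by
$\kappa$. By \eqref{riemann}, $I^2_\pi\to\int_0^tDu(\theta_{s-})\cdot dX^c_s$ in
probability. The convergence holds in $\bL^1$ because
$\E|I^2_\pi|^2\le2\kappa^2\,\E\big[|V|_T^2+\Tr[M]_T\big]$.

\medskip
\noindent{\bf3.} The functions $H$ and $\hat H$ are bounded by $\kappa$. They are
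continuous at $(s,s)$ unless $s$ is one of the countably many jump times of
$(m,X,\hat X)$. Moreover, $H(s,s)=\frac12\pa_xDu(\theta_s)$ and
$\hat H(s,s)=\frac12D^2u(\theta_s,\hat X_s)$. Since $[X^c,X]=[X]^c$ and
$[X^c,\hat X]=[X,\hat X]^c$, Lemma \ref{lem:bracket} (ii), applied to each entry,
gives
\[
I^3_\pi\longrightarrow\frac12\int_0^t\pa_xDu(\theta_s):d[X]^c_s
+\frac12\int_0^tD^2u(\theta_s,\hat X_s):d[X,\hat X]^c_s
\]
in probability. We have
$|I^3_\pi|\le\kappa\big(Q_\pi(X^c)+Q_\pi(X)+Q_\pi(\hat X)\big)$, and
$Q_\pi(\hat X)$ has the law of $Q_\pi(X)$. By Lemma \ref{lem:bracket} (i), the
convergence holds in $\bL^1$.

\medskip
This proves the formula a.s.\ for each $t$. The processes under $\E^0$ are
c\`adl\`ag with integrable supremum, so their conditional expectations have
c\`adl\`ag versions. With these versions both sides are right-continuous, and the
formula holds for all $t$ simultaneously.
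\end{proof}

\begin{example}
Let $T>1$, let $\cF^0$ be trivial, and let $\xi$ be a symmetric random sign. Set
$X_t:=\xi$ for $t<1$ and $X_t:=-\xi$ for $t\ge1$. Then $m$ is constant and $J$ is
empty, although $X$ and $\hat X$ both jump at time $1$. Common jumps outside $J$,
which are discarded after \cite[(2.7)]{TT}, can therefore occur. Step 1 covers
them with no separate argument.
\end{example}

\section{It\^o-Wentzell's formula}\label{sec:iw}

We now replace $u$ by an adapted random field satisfying, for each $\mu\in\cP_2$,
\begin{equation}\label{field}
U_t(\mu)=U_0(\mu)+\int_0^t\phi_s(\mu)\,dA_s+\int_0^t\psi_s(\mu)\,dN_s .
\end{equation}
Here $\phi(\mu)$ and $\psi(\mu)$ are predictable, $A$ is an adapted c\`adl\`ag
process of finite variation, and $N$ is a local martingale. A field is evaluated
at a random point by substitution, $\omega$ by $\omega$.

\begin{assumption}\label{assum}
There is a constant $C$ such that:

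\smallskip
\noindent{\rm(i)} $|A|_T+[N]_T\le C$, a.s.

\smallskip
\noindent{\rm(ii)} Every $f\in\{\phi_s,\psi_s:s\le T\}$ belongs to $C^2(\cP_2)$,
with $|f|\le C$ and $|Df(\mu,x)|\le C(1+|x|+\|\mu\|_2)$.

\smallskip
\noindent Moreover, $U$ is $\cF^0$-measurable and, a.s., $U_t\in C^2(\cP_2)$ for
all $t$. For each compact $K\subset\cP_2$, the following hold a.s.:

\smallskip
\noindent{\rm(iii)} $DU$, $\pa_xDU$ and $D^2U$ are bounded on
$[0,T]\times K\times\R^{2d}$.

\smallskip
\noindent{\rm(iv)} $U$ and these three derivatives are c\`adl\`ag in $t$,
uniformly for $\mu\in K$ and $x,\hat x$ in bounded sets.
\end{assumption}

The next lemma says that \eqref{field} may be differentiated once, and evaluated
at a point which is known at the start of the time interval.

\begin{lemma}\label{lem:field}
Under \eqref{integrability}, \eqref{standing} and Assumption \ref{assum}, we have
for $a\le b$, a.s.,
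\begin{align*}
\{U_\cdot(m_a)\}_a^b&=\int_a^b\phi_s(m_a)\,dA_s+\int_a^b\psi_s(m_a)\,dN_s,\\
\{DU_\cdot(\theta_a)\}_a^b&=\int_a^bD\phi_s(\theta_a)\,dA_s+\int_a^bD\psi_s(\theta_a)\,dN_s .
\end{align*}
\end{lemma}

\begin{theorem}\label{thm:iw}
Let \eqref{integrability}, \eqref{standing} and Assumption \ref{assum} hold. Then,
a.s., for all $t\in[0,T]$,
\begin{align*}
\{U\}_{0,m_0}^{t,m_t}={}&\sum_{0<s\le t}\{U_s\}_{m_{s-}}^{m_s}
+\E^0\Big[\sum_{s\in(0,t]\setminus J}\{\delta_mU_s(m_s,\cdot)\}_{X_{s-}}^{X_s}
+\int_0^tDU_{s-}(\theta_{s-})\cdot dX^c_s\Big]\\
&+\frac12\,\E^0\Big[\int_0^t\pa_xDU_s(\theta_s):d[X]^c_s
+\int_0^tD^2U_s(\theta_s,\hat X_s):d[X,\hat X]^c_s\Big]\\
&+\int_0^t\phi_s(m_{s-})\,dA_s+\int_0^t\psi_s(m_{s-})\,dN_s
+\E^0\Big[\int_0^tD\psi_s(\theta_{s-})\cdot d[X,N]^c_s\Big].
\end{align*}
The conditional expectations are well defined: their arguments are integrable on
each of a sequence of events $\Omega_k\in\cF^0$ increasing to $\Omega$, a.s.
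\end{theorem}

\begin{proof}
Let $\cK$ be the closure of
$\{(1-\lambda)m_a+\lambda m_b:a,b\le T,\ \lambda\in[0,1]\}$. With probability
arbitrarily close to one, a c\`adl\`ag process in a Polish space stays in a
deterministic compact set, because its law is tight \cite[Chapter 3]{EK}. As
$(\lambda,\mu_0,\mu_1)\mapsto\mu_\lambda$ is continuous, $\cK$ too lies in a
deterministic compact set with probability arbitrarily close to one. Hence (iii)
and (iv) hold a.s.\ with $K=\cK$. Let $\kappa$ be the supremum of the three
derivatives in (iii) for this choice. It is finite and $\cF^0$-measurable, and we
set $\Omega_k:=\{\kappa\le k\}$. Since $\mathbf 1_{\Omega_k}$ commutes with
$\E^0$, it suffices to take limits in $\bL^1(\Omega_k)$ for each $k$.

Write $\{U\}_{a,m_a}^{b,m_b}=\{U_\cdot(m_a)\}_a^b+\{U_b\}_{m_a}^{m_b}$. The map
$U_b$ is fixed under the conditional law, so the last term can be expanded as in
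\eqref{decomposition}. Splitting
$DU_b(\theta_a)=DU_a(\theta_a)+\{DU_\cdot(\theta_a)\}_a^b$, we obtain
\begin{gather*}
\{U\}_{0,m_0}^{t,m_t}=I^0_\pi+\E^0\big[I^1_\pi+I^2_\pi+I^3_\pi+I^4_\pi\big],\\
I^0_\pi:=\sum_\pi\{U_\cdot(m_a)\}_a^b,\qquad
I^4_\pi:=\sum_\pi\{DU_\cdot(\theta_a)\}_a^b\cdot X^c_{a,b}.
\end{gather*}
The sums $I^1_\pi,I^2_\pi,I^3_\pi$ are defined as before, with $u=U_b$ in
$\Gamma(a,b)$, $H(a,b)$, $\hat H(a,b)$, and with $u=U_a$ in $I^2_\pi$.

\medskip
\noindent{\bf1.} The three steps of the previous proof apply on $\Omega_k$, with
the bound $k$, for the following reasons.
\begin{itemize}
\item Since $b_s\ge s$, condition (iv) gives $\Gamma(a_s,b_s)\to\Gamma_s$, where
$\Gamma_s$ is computed from $u=U_s$.
\item By (iv), the adapted process $DU_s(\theta_s)$ is c\`adl\`ag, with left
limits $DU_{s-}(\theta_{s-})$. Projecting it on the ball of radius $k$ makes it
bounded. On $\Omega_k$, this changes neither its Riemann sums nor their limit.
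\item By (iv), the derivatives of $U$, restricted to $\cK$ and to a ball
containing the paths of $X$ and $\hat X$, have countably many jump times. We add
these to the exceptional times for $H$ and $\hat H$.
\end{itemize}
Thus $\E^0[I^1_\pi+I^2_\pi+I^3_\pi]$ converges to the first two lines of the
formula.

\medskip
\noindent{\bf2.} By Lemma \ref{lem:field}, \eqref{cell} and dominated convergence,
we have in $\bL^2$
\[
I^0_\pi=\int_0^t\phi_s(m_{a_s})\,dA_s+\int_0^t\psi_s(m_{a_s})\,dN_s
\longrightarrow\int_0^t\phi_s(m_{s-})\,dA_s+\int_0^t\psi_s(m_{s-})\,dN_s .
\]

\noindent{\bf3.} By Lemma \ref{lem:field} again,
$I^4_\pi=\sum_\pi Z^\pi_{a,b}\cdot X^c_{a,b}$, where
\[
Z^\pi:=\int_0^{\cdot\wedge t}D\phi_s(\theta_{a_s})\,dA_s
      +\int_0^{\cdot\wedge t}D\psi_s(\theta_{a_s})\,dN_s .
\]
Define $Z$ in the same way, with $\theta_{s-}$ in place of $\theta_{a_s}$. The
integrands of $Z^\pi$ converge pointwise to those of $Z$, and are dominated by
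$C\big(1+\sup_s|X_s|+\E^0[\sup_s|X_s|^2]^{1/2}\big)\in\bL^2$. Since $|A|_T$ and
$[N]_T$ are bounded, Lemma \ref{lem:bracket} (i) and dominated convergence give
$\E[Q_\pi(Z^\pi-Z)]\to0$. Therefore
\[
\E\Big|I^4_\pi-\sum_\pi Z_{a,b}\cdot X^c_{a,b}\Big|
\le\E\big[Q_\pi(Z^\pi-Z)\big]^{1/2}\,\E\big[Q_\pi(X^c)\big]^{1/2}\longrightarrow0 .
\]
By \eqref{riemann}, and the uniform integrability of $Q_\pi(Z)+Q_\pi(X^c)$, we
conclude that
\[
I^4_\pi\longrightarrow\Tr[Z,X^c]_t=\int_0^tD\psi_s(\theta_{s-})\cdot d[X,N]^c_s
\quad\text{in }\bL^1,
\]
where we used $[X^c,A]=0$ and $[X^c,N]=[X,N]^c$.

This proves the formula for fixed $t$. The left-hand side is right-continuous by
(iv), and we extend the formula to all $t$ as before, on each $\Omega_k$.
\end{proof}

\begin{remark}\label{rem:correction}
The formula printed in \cite[Theorem 3.5]{TT} has $[X,N]$ in place of $[X,N]^c$,
and a series in $\Delta X\,\Delta A$. For $t=T$, it thus contains the additional
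term
\[
\mathcal E:=\E^0\Big[\sum_{0<s\le T}\big(D\phi_s(\theta_{s-})\Delta A_s
+D\psi_s(\theta_{s-})\Delta N_s\big)\cdot\Delta X_s\Big].
\]
This term vanishes if $X$ has no common jump with $A$ or $N$. In general it must
be removed, since the two series already account for such jumps. Indeed, take
$d=1$, $T=2$, $X=A=\mathbf 1_{[1,2]}$, $N=0$ and $U_t(\mu)=A_t\int\sin x\,\mu(dx)$.
Then $U_2(m_2)-U_0(m_0)=\sin1$, all the integrals in the formula vanish, and
$\mathcal E=1$. The jump term at time $1$ equals $\sin 1$ if it is computed from
$U_1$, as in Theorem \ref{thm:iw}, and $0$ if it is computed from $U_{1-}$. In
either case, adding $\mathcal E$ gives a wrong value. The continuous bracket is
also the one found in the finite dimensional formula of \cite[Theorem 2]{LZ}.
\end{remark}

\appendix

\section{Technical results}\label{app}

\subsection{Proof of Lemma \ref{lem:calculus}}

The first identity in (i) is the fundamental theorem of calculus along
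$r\mapsto\xi_r$. Its expectation is the definition of $\delta_mu$.

For (ii), the definition of $\delta^2_{mm}u$ on the segment from $\mu_0$ to
$\mu_\lambda$ gives
\[
\{\delta_mu(\cdot,x)\}_{\mu_0}^{\mu_\lambda}
=\int_0^\lambda\hat\E\Big[\{\delta^2_{mm}u(\mu_\ell,x,\cdot)\}_{\hat\xi_0}^{\hat\xi_1}\Big]d\ell .
\]
The expression under $\hat\E$ has $x$-gradient
$\int_0^1D^2u(\mu_\ell,x,\hat\xi_q)\hat\eta\,dq$, which is bounded by a constant
times $|\hat\eta|$. We may therefore differentiate in $x$:
\begin{equation}\label{Du}
\{Du(\cdot,x)\}_{\mu_0}^{\mu_\lambda}
=\int_0^\lambda\!\!\int_0^1\hat\E\big[D^2u(\mu_\ell,x,\hat\xi_q)\hat\eta\big]\,dq\,d\ell .
\end{equation}
Take $x=\xi_r$, add
$\{Du(\mu_0,\cdot)\}_{\xi_0}^{\xi_r}=\int_0^r\pa_xDu(\mu_0,\xi_\ell)\eta\,d\ell$,
and integrate over $(\lambda,r)\in[0,1]^2$. This gives (ii), because
$\int_0^1\!\int_0^rg(\ell)\,d\ell\,dr=\int_0^1(1-r)g(r)\,dr$. \qed

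\subsection{Proof of Lemma \ref{lem:bracket}}

(i) We have $Q_\pi(Y)\le2|B|_T^2+2Q_\pi(L)$. The nonnegative variables $Q_\pi(L)$
converge in probability to $[L]_t$, and have the same expectation as their limit.
By Scheff\'e's lemma, they converge in $\bL^1$. Both claims follow.

\smallskip
\noindent(ii) The sum of the jumps of $Y$ contributes nothing to $[Z,Y]$, and at
most $\sup|h|\,\max_\pi|Z_{a,b}|\sum_s|\Delta Y_s|\to0$ to the left-hand side. We
may thus assume that $Y$ is continuous and, by polarization, that $Y=Z$.

We now argue as in \cite{Fo}. By \eqref{riemann} and the continuity of $Z$, every
subsequence of partitions has a further subsequence along which, a.s.,
$\sum_\pi\mathbf 1_{\{b\le s\}}Z_{a,b}^2\to[Z]_s$ for $s=t$ and all rational
$s\in[0,t]$. Since $b-a\le|\pi|$, the measures
$\nu_\pi:=\sum_\pi Z_{a,b}^2\,\delta_{(a,b)}$ then converge weakly to the image
$\nu$ of $d[Z]$ under $s\mapsto(s,s)$. As $d[Z]$ has no atoms, the bounded
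function $h$ is continuous $\nu$-a.e. Hence $\int h\,d\nu_\pi\to\int h\,d\nu$, by
the portmanteau theorem. \qed

\subsection{Proof of Lemma \ref{lem:field}}

Fix $(\mu,x)$ and $e\in\R^d$, and set
$\mu^\varepsilon_y:=(1-\varepsilon)\mu+\varepsilon\delta_y$. For $f\in C^2(\cP_2)$,
the definition of $\delta_mf$ shows that
$\varepsilon^{-2}\big(f(\mu^\varepsilon_{x+\varepsilon e})-f(\mu^\varepsilon_x)\big)$
is an average of $Df\cdot e$ over points which tend to $(\mu,x)$ as
$\varepsilon\to0$. It therefore converges to $Df(\mu,x)\cdot e$, and it is
uniformly bounded for $f=\phi_s,\psi_s$. Forming these quotients in \eqref{field}
and using dominated convergence, we obtain the second identity at the
deterministic point $(\mu,x)$. The first one holds there by \eqref{field}.

Both identities then hold at $\cF_a$-measurable points with countably many values,
since indicators of events of $\cF_a$ commute with integrals over $(a,b]$. By
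separability, $\theta_a$ is a uniform limit of such points. The left-hand sides
pass to the limit by continuity, and the right-hand sides by dominated
convergence, using Assumption \ref{assum} (i) and (ii). \qed

\subsection{Comparison with the hypotheses of Talbi and Touzi}\label{app:hyp}

Nothing in this subsection is used in the proofs above.

\medskip
\noindent\emph{Integrability.} Condition \eqref{integrability} is
\cite[(2.2)]{TT}, with $X_0\in\bL^2$ and the drift measured in total variation.
This is how the condition is used in \cite[Appendix A]{TT} and stated in
\cite{FT}. If one starts from the canonical decomposition of $X$, the continuous
part of its drift differs from $V$ by the continuous part of the compensator of
$X^d$. The variation of this compensator is in $\bL^2$ because $|X^d|_T$ is, so
the condition is unchanged.

\medskip
\noindent\emph{Conditioning.} The proof in \cite[Section 3]{TT} treats $U$ as
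known given $\cF^0\vee\sigma(A,N)$. Its Lemma 3.4 assumes that $(A,N)$ is
independent of $(X,\hat X)$ given $\cF^0$. Adjoining $(A,N)$ to $\cF^0$ then
changes neither $m$ nor the conditional law of $(X,\hat X)$, and gives our
setting. The same reduction applies to any field independent of $(X,\hat X)$ given
$\cF^0$.

\medskip
\noindent\emph{Bounds.} Items (i) and (iii) of Assumption \ref{assum} are
Assumption 3.1 (iii) and condition (3.1) of \cite{TT}. In place of (ii), it is
assumed there that $f$, $\pa_xDf$ and $D^2f$ are bounded, say by $C$. By
\eqref{Du}, $Df$ is then $C$-Lipschitz in $\mu$, as it is in $x$. Lemma
\ref{lem:calculus}, with $\xi_0=0$ and $\xi_1$ a unit vector, gives
$|Df(\delta_0,0)|\le3C$. Hence (ii) holds.

\medskip
\noindent\emph{Regularity in space.} In \cite{TT}, the derivatives of $U$ are
asserted to be continuous and to satisfy the differentiated forms of
\eqref{field}. We regard this as a hypothesis on the version of $U$, since the
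regularity of $\phi$ and $\psi$ gives only continuity in probability. A standard
Gaussian example shows the difference. Let $(e_k)$ be uniformly bounded and
orthonormal in $\bL^2([0,T])$. Let $(\chi_k)$ be bounded in $C^2_b(\R)$, with
disjoint supports in $(0,1)$ and $\chi_k''(x_k)=1$ at points $x_k\to0$. Take
$U_0=\phi=0$, a Brownian motion $N$, and
$\psi_s(\mu):=\sum_{k\ge2}(\log k)^{-1/2}e_k(s)\int\chi_k\,d\mu$. Then
\cite[Assumption 3.1]{TT} holds. However, the integrals
$\int_0^T\pa_xD\psi_s(\mu,x_k)\,dN_s$ are independent centered Gaussian variables
with variances $1/\log k$. Their upper limit is $\sqrt2$, whereas the integral at
$x=0$ vanishes.

\medskip
\noindent\emph{Regularity in time.} For the version considered in \cite{TT},
condition (iv) is automatic. Let $F$ be $U$ or one of its three derivatives,
restricted to a compact set $S$ of points $(\mu,x,\hat x)$. Write
$F=F_0+\int f\,dA+R$, where $R(z)=\int g(z)\,dN$ for $z\in S$, and $f,g$ are
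bounded and continuous in $z$. The Stieltjes integral is c\`adl\`ag in $C(S)$. Set
$\tau_k:=\inf\{t:\|R_t\|_{C(S)}>k\}\wedge T$. By (iii), together with Lemma
\ref{lem:calculus} (i) when $F=U$, we have $\tau_k=T$ for large $k$, a.s. Since
the jumps of $N$ are bounded, $R_{\tau_k}$ is a bounded $C(S)$-valued variable.
Approximating it by simple variables and using Doob's inequality, we see that
$\E[R_{\tau_k}|\cF_t]$ has a version which is c\`adl\`ag in $C(S)$. This version
agrees with $R_{t\wedge\tau_k}$ on a countable dense subset of $S$, hence on $S$.
This proves (iv).

\end{document}
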